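# Imitating the Pareto GAN: How Many Neurons a Normal Generator Needs to Fit a Heavy Tail

Claude

*Autonomous unpublished manuscript*

**Abstract.** A ReLU generator with Gaussian or uniform noise cannot have a power-law tail. The Pareto GAN removes this defect by changing the noise. Its authors also report that light-tailed generators need more capacity to fit a finite range of the tail, as measured by the area between log-log tail plots. We determine how much more. The target is a univariate Pareto law with tail index $\xi$, the error is the population version of this area down to probability $1/n$, and weights and noise dimension are unrestricted. With Gaussian noise and one hidden layer of $N$ neurons, the smallest area is $\xi(\log n)^2/(4(N+1))+O(\log n\log\log n)$, so bounded area requires $\Omega(\log n/\log\log n)$ neurons. With two hidden layers, $O(\log\log n)$ neurons reach any fixed positive area. This order is optimal among ReLU generators of every depth with log-concave noise. Thus the second hidden layer gives an exponential saving, and further layers give at most a constant factor. The construction lets the noise guess a deep computation and has the network verify it. A guess is rarely right, but a tail event only has to occur rarely.

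## 1 INTRODUCTION

Insurance losses, flood heights and web traffic often follow power laws, and a generative model for such data is judged by how often it produces very large values. Huster et al. (2021) showed that a piecewise linear generator is limited by the tail of its noise. Bounded noise gives bounded samples, and Gaussian noise gives tails no heavier than Gaussian. Their Pareto GAN therefore starts from Pareto noise.

These results concern infinitely rare events. A test set of $n$ points sees the tail only down to probability about $1/n$, and a large enough network can fit that range from any continuous noise. Huster et al. accordingly compare generators by the area between log-log tail plots. They find that light-tailed generators need wider layers to keep this area small.

How much larger does a light-tailed generator have to be? Can the impossibility results be improved to a strong lower bound on size?

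We answer both questions for a univariate Pareto target with tail index $\xi$, allowing arbitrary weights and noise dimension. Write $T=\log n$. The Pareto GAN reproduces this target exactly with an affine map.

For one hidden layer and Gaussian noise there is a strong lower bound, and section 4.2 finds its exact constant. The best area with $N$ neurons is
$$\frac{\xi T^2}{4(N+1)}+O(T\log T).$$
A single noise variable attains this value. The difficulty is to show that additional noise variables do not help, although they allow up to $2^N$ linear regions.

For two hidden layers the lower bound collapses. In section 4.3 we build a generator with Gaussian or uniform noise and $O(\log T)=O(\log\log n)$ neurons whose area is below any prescribed positive constant. Section 4.1 shows that this order is necessary at every depth and for all log-concave noise. So $\log\log n$ is the exact order of the advantage in size that Pareto noise has on this task. In section 5 we show that a fixed-depth generator of this size also needs order $\log\log n$ noise variables.

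All of these results concern what a network can represent. We make no claim about training.

## 2 PRELIMINARIES

### 2.1 Generators

A generator is a random variable $X=f(Z)$, where $Z$ is a noise vector in $\mathbb R^m$ and $f:\mathbb R^m\to\mathbb R$ is a fully connected ReLU network with an affine output layer. Its *size* $N$ is the total number of hidden neurons, and $L$ is the number of hidden layers. Weights and biases are arbitrary real numbers. A *normal generator* has standard Gaussian noise. Noise is *log-concave* if it has a log-concave density, which includes Gaussian and uniform noise.

We say that $f$ has at most $\nu$ *linear regions* if $\mathbb R^m$ can be partitioned, up to a null set, into at most $\nu$ convex sets on which $f$ is affine.

### 2.2 Tail distributions and the area metric

Fix $\xi>0$. The target is the Pareto law with $\mathbb P(X_*>t)=t^{-1/\xi}$ for $t\ge1$. If $Z_\xi$ is the generalized Pareto noise of Huster et al., then $X_*=1+\xi Z_\xi$ has this law.

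**Definition 1.** For a generator $X$, let
$$Q(p)=\inf\{t\ge0:\mathbb P(|X|>t)\le p\},\qquad q(u)=\log Q(e^{-u}).$$
With $T=\log n$, the *area* of $X$ is
$$\operatorname{Area}(X)=\int_{1/n}^1\big|\log Q(p)-\log p^{-\xi}\big|\,\frac{dp}{p}=\int_0^T|q(u)-\xi u|\,du .$$

The area metric of Huster et al. is a Riemann sum for this integral, with empirical quantiles in place of true ones. We use $|X|$ so that the lower bounds need no sign assumption. Every generator that we construct is positive.

Throughout, $n$ exceeds a threshold depending only on $\xi$, and in particular $T\ge200$. The symbols $c_\xi$ and $C_\xi$ denote positive constants that depend only on $\xi$.

## 3 RELATED WORK

Wiese et al. (2019), Jaini et al. (2020), Huster et al. (2021) and Oriol and Miot (2021) show that Lipschitz generators cannot turn light tails into heavy ones. Tam and Dunson (2025) give non-asymptotic versions for log-concave noise. These bounds constrain the Lipschitz constant, so they do not constrain size when the weights are free. Allouche et al. (2022) and Girard et al. (2025) prove approximation guarantees after changing the output map or the noise. We keep the standard architecture and noise.

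The closest quantitative work is that of Bailey and Telgarsky (2018). They convert between uniform and normal noise with $\operatorname{polylog}(1/\epsilon)$ neurons and growing depth, and they prove lower bounds by counting linear regions. Our Theorem 1 follows their counting strategy. Yang et al. (2022) give approximation rates for general targets. Both works use additive errors such as Wasserstein distance, whereas the area measures relative error at every probability level.

Depth separations are known for approximating a given function (Eldan and Shamir, 2016; Telgarsky, 2016), including under Gaussian inputs (Bortolotto et al., 2026). A lower bound for generators must instead exclude every function, in every input dimension, that has the right output law. We know of no earlier size lower bound or depth separation for fitting a power-law tail with unrestricted weights.

Several ingredients come from elsewhere. The binary digits of an exponential variable are independent (Marsaglia, 1971). Flattening a computation by guessing its intermediate values goes back to Tseitin (1968), and Viola (2012) studies how sampling can be easier than computing. Our one-layer bound uses a compressed cluster hierarchy, as in Har-Peled and Mendel (2006). Chen et al. (2023) group nearly parallel neurons across scales, and Carlini et al. (2020) isolate a neuron by finite differences across its hyperplane.

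## 4 THE CAPACITY OF LIGHT-TAILED GENERATORS

The target satisfies $q(u)=\xi u$, a straight line. Both lower bounds show that the generator's $q$ is close to a staircase. A staircase with $\nu$ steps misses the line by an area of at least $\xi T^2/(4\nu)$. The following proposition is a robust form of this observation.

**Proposition 1.** *Let $\Omega$ be an event with $\mathbb P(\Omega^c)\le e^{-T}/2$. Suppose that events $E_r$ and numbers $p_r\in(0,1)$ and $\Lambda_r\ge1$, for $1\le r\le\nu$, satisfy*
$$\mathbb P(E_r)\le\Lambda_rp_r,\qquad |X|\le\sum_{r=1}^\nu\Lambda_rQ(p_r)\mathbf 1_{E_r}\quad\text{almost surely on }\Omega .$$
*Put $S=(1+1/\xi)\sum_r\log(2\nu\Lambda_r)$. Then*
$$\operatorname{Area}(X)\ge\frac{\xi\,(T^2-2TS)}{4\nu}.$$

### 4.1 Generators with few linear regions

**Theorem 1.** *If the noise is log-concave and $f$ has at most $\nu$ linear regions, then*
$$\operatorname{Area}(X)\ge\frac{\xi T^2}{4\nu}-C_\xi T\log T .$$
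*For a ReLU network of size $N$ with $L$ hidden layers and $m$ inputs, one may take $\nu=\min\{2^N,(e+eN/m)^{mL}\}$.*

On one linear region the output is log-concave, so it has essentially one order of magnitude. Each region therefore contributes one step. The proof is in the appendix.

### 4.2 Generators with one hidden layer

With many noise variables, one hidden layer can have $2^N$ regions, and Theorem 1 gives only $N\gtrsim\log T$ for bounded area. In fact only $N+1$ steps are available.

**Theorem 2.** *For every $N\ge1$,*
$$\left|\,\inf\operatorname{Area}(X)-\frac{\xi T^2}{4(N+1)}\right|\le C_\xi T\log T,$$
*where the infimum is over normal generators with one hidden layer, at most $N$ neurons and any noise dimension. The upper bound is attained with $m=1$. The lower bound also holds if an affine function of the noise is added to the output.*

The main term dominates when $N=o(T/\log T)$. The formal proof is in the appendix, and the idea is as follows.

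Since the weights are unbounded, the output can be a small difference of huge neurons, so the sizes of individual neurons say little. However, neurons can cancel each other's kinks only if their hyperplanes nearly coincide. We arrange the hyperplanes in a hierarchy of well-separated clusters and write $f$ as an affine function plus at most $N$ terms, one for each internal node. Each term lives on a slab or a half-space.

To bound a term, we cross a cluster along a short random segment that misses all other hyperplanes. Four values of $f$ on the segment determine how its affine piece changes there. This bounds the term by a quantile of $|X|$ itself, as Proposition 1 requires.

### 4.3 Generators with two hidden layers

**Theorem 3.** *Let the noise coordinates be i.i.d. standard normal, or i.i.d. uniform on $[-1,1]$. For every $A>0$ there is a generator $X\ge1$ with two hidden layers such that*
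$$\operatorname{Area}(X)\le A\qquad\text{and}\qquad|q(u)-\xi u|\le A\quad(0<u\le T).$$
*Its size and its noise dimension are at most $C_\xi\big(\log(2+T^2/A)+A^{-3}\big)$.*

A Pareto variable is $e^{\xi E}$ with $E$ exponential. Expanding $E$ in binary writes it as a product of independent two-valued factors. About $\log R$ factors cover a range of $E$ of length $R$, and a deep network could multiply them one at a time.

Our network does not multiply. It treats the noise coordinates as guesses for the partial products. The first layer measures, for all steps in parallel, how far each guess is from the two values that the previous guess permits. The second layer outputs the last guess if the total violation is small.

The guesses can be made to succeed with probability $e^{-O(R)}$. This would be useless in the bulk of the distribution. But if the range starts at a large multiple of $R$, the target enters it with even smaller probability. We then tighten the tolerance until the two probabilities agree.

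**Remark 1.** For fixed $\xi$ and $A$, the weights in Theorem 3 are bounded by a polynomial in $n$. The constant $C_\xi$ is large and has not been optimized.

## 5 THE COST OF A HEAVY TAIL

Let $N_L(A)$ be the least size of a normal generator with at most $L$ hidden layers and area at most $A$. We allow $L=\infty$.

**Corollary 1.** *For $1\le A\le c_\xi T^2$ and $2\le L\le\infty$,*
$$c_\xi\log(T^2/A)\le N_L(A)\le C_\xi\log(T^2/A).$$
*For one hidden layer and every $A>0$,*
$$N_1(A)+1\ge\frac{\xi T^2}{4(A+C_\xi T\log T)}.$$
*Moreover, $N_1(A)\sim\xi T^2/(4A)$ when $A/(T\log T)\to\infty$ and $A/T^2\to0$.*

For fixed $A>0$, Theorems 1–3 give the following sizes.

| Noise | Hidden layers | Neurons needed for area $A$ |
|---|---|---|
| Pareto | none | $0$ |
| Gaussian | one | $\Omega(\log n/\log\log n)$ |
| Gaussian or uniform | at most $L$, for any $2\le L\le\infty$ | $\Theta(\log\log n)$ |

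The many noise variables in Theorem 3 are also necessary.

**Corollary 2.** *Fix $L$ and $K>0$. For $n$ large in terms of $\xi,L,K$, every generator with log-concave noise, $L$ hidden layers, size at most $K\log T$ and area at most $T$ has noise dimension $m\ge c\log T$. Here $c>0$ depends only on $L$ and $K$.*

**Remark 2.** Suppose another target has log-quantile function $q_*$, with $q_*(u)-\xi u-c$ integrable on $(0,\infty)$ for some constant $c$. Examples are the generalized Pareto law and the absolute value of a Cauchy variable. After rescaling $X$, the area changes by at most a constant that depends on the target and not on $n$. The area bounds above carry over with this additive constant.

## 6 CONCLUSIONS

For a univariate Pareto target and Gaussian noise, we have determined how far the impossibility results behind the Pareto GAN can be turned into size lower bounds. With one hidden layer, the area is inversely proportional to the size until it reaches order $\log n\log\log n$. With two or more, order $\log\log n$ neurons are necessary and sufficient for bounded area. A larger gap in practice must therefore come from constants, from limits on the weights or the noise dimension, or from training.

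We have not determined the one-layer area below order $\log n\log\log n$. We have also not extended Theorem 2 to uniform noise, or treated generators whose output is exponentiated.

## A DEFINITIONS AND STANDARD FACTS

We write $x_+=\max(x,0)$, and $\varphi$ denotes the standard normal density. By Definition 1, $q$ is nondecreasing and $\mathbb P(|X|>Q(p))\le p$. Also, $\mathbb P(|X|\ge t)>p$ implies $Q(p)\ge t$.

**Fact 1** (Prékopa, 1971; Borell, 1974). Let $Y$ be a real affine function of a random vector with a log-concave density. If $\mathbb P(|Y|\le\sigma)\ge2/3$, then $\mathbb P(|Y|>t\sigma)\le2^{-(t+1)/2}$ for all $t\ge1$.

**Fact 2.** If $Y\sim\mathcal N(\mu,\sigma^2)$ and $|\mu|+\sigma>0$, then $\mathbb P(|Y|\le\epsilon)\le4\epsilon/(|\mu|+\sigma)$.

For $\sigma\ge|\mu|$, bound the density by $1/(\sigma\sqrt{2\pi})$. Otherwise we may assume $\sigma>0$ and $\epsilon<|\mu|/2$. Then the density on $[-\epsilon,\epsilon]$ is at most $\varphi(|\mu|/2\sigma)/\sigma\le1/(2|\mu|)$, since $x\varphi(x)\le1/4$.

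**Fact 3.** Let $\lambda$ be affine and let $G$ be a standard Gaussian vector. If $\mathbb P(|\lambda(G)|\le M)\ge1/2$, then $|\lambda(z)|\le2TM$ whenever $|z|\le T$.

Indeed, $\lambda(0)$ is the median of $\lambda(G)$, so $|\lambda(0)|\le M$. The bound on the normal density gives $|\nabla\lambda|\le4M/\sqrt{2\pi}$.

**Fact 4.** For a standard normal $G$ and $z\ge0$, we have $\mathbb P(G>z)\le e^{-z^2/2}$ and
$$\frac1{1+z}\le\frac{\mathbb P(G>z)}{\varphi(z)}\le\sqrt{\pi/2}.$$

## B PROOFS

### B.1 Proof of Proposition 1

Put $v_r=\log(1/p_r)$ and $\Delta_r=\log(2\nu\Lambda_r)$. Fix $u\in(0,T]$ with $q(u)>-\infty$, and call $r$ *active* if $v_r<u+\Delta_r$.

If $r$ is not active, then $\mathbb P(E_r)\le e^{-u}/(2\nu)$. So, outside an event of probability at most $e^{-u}$, we have $|X|\le\sum_{r\text{ active}}\Lambda_rQ(p_r)$. This sum therefore bounds $Q(e^{-u})$, and some active $r$ satisfies $q(u)\le q(v_r)+\Delta_r$. For that $r$, monotonicity of $q$ gives
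$$u\in(v_r-\Delta_r,v_r)\qquad\text{or}\qquad q(u)\in[q(v_r),q(v_r)+\Delta_r].$$

Now fix $h>0$ and consider the set of $u\in(0,T]$ with $|q(u)-\xi u|\le\xi h$. For each $r$, the first alternative accounts for measure at most $\Delta_r$. The second confines $u$ to an interval of length $2h+\Delta_r/\xi$. The set thus has measure at most $S+2\nu h$. Hence
$$\operatorname{Area}(X)\ge\xi\int_0^\infty(T-S-2\nu h)_+\,dh=\frac{\xi(T-S)_+^2}{4\nu}\ge\frac{\xi(T^2-2TS)}{4\nu}.\qquad\blacksquare$$

### B.2 Proof of Theorem 1

The bound is trivial for $\nu>T$, so assume $\nu\le T$. We may also assume that there are exactly $\nu$ regions, all of positive probability. Let $E_r$ be the event that $Z$ lies in region $r$. Given $E_r$, the noise has a log-concave density and $X$ is affine in it.

Choose $\sigma_r$ with $\mathbb P(|X|\le\sigma_r\mid E_r)\ge2/3$ and $\mathbb P(|X|\ge\sigma_r\mid E_r)\ge1/3$. Put $p_r=\mathbb P(E_r)/4$, so that $Q(p_r)\ge\sigma_r$. By Fact 1, the event
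$$\Omega=\bigcup_r\big(E_r\cap\{|X|\le4T\sigma_r\}\big)$$
fails with probability at most $2^{-2T-1/2}\le e^{-T}/2$. Proposition 1 applies with $\Lambda_r=4T$. Since $S\le C_\xi\nu\log T$, the bound follows.

The inputs with a given activation pattern form a convex set on which $f$ is affine, so $\nu\le2^N$. Each layer cuts each existing region by at most $N$ hyperplanes. This produces at most $\sum_{i\le m}\binom Ni\le(e+eN/m)^m$ full-dimensional pieces, which gives the second count. $\blacksquare$

### B.3 Proof of Theorem 2

It suffices to treat $N+1\le T$. For larger $N$ the lower bound is trivial, and the upper bound follows by using $\lfloor T\rfloor-1$ neurons.

#### Upper bound

Let $Z$ be standard normal and define $z(u)$ by $\mathbb P(Z>z(u))=e^{-u}$. Put $h=T/(N+1)\ge1$ and
$$f(z)=e^{\xi h/2}+\sum_{l=1}^Ne^{\xi(l+1/2)h}\,(z-z(lh))_+ .$$
This function is positive, continuous and nondecreasing, so $q(u)=\log f(z(u))$. For $1\le u\le T$, Fact 4 gives $0<z(u)\le\sqrt{2T}$ and $z'(u)=e^{-u}/\varphi(z(u))\ge1/T$. Consequently
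$$|q(u)-\xi(l+\tfrac12)h|\le2\log T\qquad\text{for }u\in[lh+1,(l+1)h],\quad 1\le l\le N.$$
On $(0,h]$ we have $q=\xi h/2$. On each of the $N$ remaining unit intervals, monotonicity gives $|q(u)-\xi u|\le2\xi h+2\log T$. The area is therefore at most $(N+1)\xi h^2/4+2T\log T+2\xi T$, as required.

#### Lower bound

**Step 1: normalization.** Write
$$f=\lambda_0+\sum_{i=1}^Nc_i(\ell_i)_+,\qquad \ell_i(z)=\theta_i\cdot z-b_i,\qquad|\theta_i|=1,$$
with $\lambda_0$ affine. By rotation invariance we may assume $m\le N+1\le T$. Let $\Omega=\{|Z|\le T\}$. Markov's inequality for $e^{|Z|^2/4}$ gives $\mathbb P(\Omega^c)\le2^{m/2}e^{-T^2/4}\le e^{-T}/2$.

Put $\omega_i=(\theta_i,b_i)$ and $d(i,j)=\min(|\omega_i-\omega_j|,|\omega_i+\omega_j|)$. Since $\ell_+=(-\ell)_++\ell$, we may change the sign of any $\omega_i$ at the cost of changing $\lambda_0$. We merge neurons at distance zero, after which $d$ is a metric on at most $N$ neurons.

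Join two neurons if their distance is less than $T^{-4}$, and consider the connected *components*. Each has diameter at most $T^{-3}$. In each component, choose one member and make its bias $b_i$ nonnegative. Give the other members the sign that brings them closest to it. Since $|\omega_i|\ge1$, we then have $d(i,j)=|\omega_i-\omega_j|$ within each component.

**Step 2: a forest of clusters.** For a nonempty subset $I$ of a component, define its gap by
$$\gamma(I)=\min\Big(T^{-4},\ \min_{i\in I,\,j\notin I}d(i,j)\Big).$$
Call $I$ *isolated* if $\gamma(I)\ge T^5\operatorname{diam}I$. Singletons are isolated.

Two isolated sets that meet are nested. Otherwise there are $i\in I\cap I'$, $j\in I\setminus I'$ and $j'\in I'\setminus I$. These satisfy $d(i,j')\ge T^5d(i,j)\ge T^{10}d(i,j')$, which is impossible.

Form a forest with one root for each component. The children of a root are the maximal isolated subsets of its component. There is just one child if the component is itself isolated. The children of an isolated set with at least two elements are its maximal isolated proper subsets. Children partition their parent, and the leaves are the singletons.

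Every internal node other than a root has at least two children. Hence there are at most $N$ internal nodes, roots included. If $r_D$ is the number of children of $D$, then $\sum_Dr_D\le2N$.

Set $w(D)=T^{-4}$ for a root, and $w(D)=\operatorname{diam}D$ for any other internal node.

**Lemma 1.** *If $I$ is a child of $D$, then $w(D)\le T^{6r_D}\gamma(I)$.*

*Proof.* Write $r=r_D$. If $r=1$, then $D$ is a root and $\gamma(I)=T^{-4}$. Assume $r\ge2$.

Every nonempty proper subset $B$ of $D$ has $\gamma(B)=d(B,D\setminus B)$. For a root this follows from connectivity. For other nodes it follows from $\operatorname{diam}D\le\gamma(D)$.

Start with $B_1=I$. For $s<r$, obtain $B_{s+1}$ by adding the child $I'$ that contains a point of $D\setminus B_s$ nearest to $B_s$. Then $\operatorname{diam}I'\le\gamma(I')\le\gamma(B_s)$, so
$$\operatorname{diam}B_{s+1}\le\operatorname{diam}B_s+2\gamma(B_s).$$
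In particular, $\operatorname{diam}B_2\le3\gamma(I)$. For $2\le s<r$, the set $B_s$ is not isolated, by maximality of the children. Thus $\gamma(B_s)<T^5\operatorname{diam}B_s$, and so $\operatorname{diam}B_{s+1}\le T^6\operatorname{diam}B_s$. It follows that $\operatorname{diam}D\le T^{6(r-1)}\gamma(I)$.

Finally, a root with $r\ge2$ is not isolated, so $T^{-4}=\gamma(D)<T^5\operatorname{diam}D$. $\square$

Choose a representative neuron in each node $I$, using the member chosen in Step 1 for a root. Denote its affine function and bias by $\ell_I$ and $b_I$. Put
$$\chi_I=\mathbf 1\{\ell_I>0\},\qquad\lambda_I=\sum_{i\in I}c_i\ell_i .$$
For an internal node $D$, define
$$g_D=\sum_{I\text{ child of }D}\chi_I\lambda_I\quad\text{if $D$ is a root},\qquad g_D=\sum_{I\text{ child of }D}(\chi_I-\chi_D)\lambda_I\quad\text{otherwise}.$$
Since $\lambda_D$ is the sum of the $\lambda_I$ over its children, these terms telescope:
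$$f=\lambda_0+\sum_Dg_D. \tag{1}$$

**Step 3: crossing one cluster.**

**Lemma 2.** *Let $I$ be isolated, with $|b_I|\le T+1$. Put $\gamma=\gamma(I)$ and $p_I=\gamma\varphi(b_I)/(32T^3)$. Then, for $|z|\le T$,*
$$|\lambda_I(z)|\le Q(p_I)\Big(12T+\frac{4T^3|\ell_I(z)|}{\gamma}\Big).$$

*Proof.* Write $\ell_I(z)=\theta\cdot z-b$, $s=\gamma/T^3$ and $M=Q(p_I)$. Let $G$ be standard Gaussian in $\theta^\perp$, and let $\tau$ be independent and uniform on $[s,2s]$. Consider the line $x_t=G+(b+t)\theta$, and put $y_k=f(x_{k\tau})$ for $k\in\{\pm1,\pm2\}$. We exclude three events.

*(a) Some $|y_k|$ exceeds $M$.* The variable $b+k\tau$ has density at most $1/s$ and lies in $[b-4s,b+4s]$. On that interval $\varphi\ge\varphi(b)/2$. Hence the law of $x_{k\tau}$ is at most $2/(s\varphi(b))$ times the law of $Z$. The event has probability at most $8p_I/(s\varphi(b))=1/4$.

*(b) $|G|>T$.* This has probability at most $e^{-T}$. If it does not occur, then for $i\in I$ and $|t|\le4s$,
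$$|\ell_i(x_t)-t|\le(|x_t|+1)\operatorname{diam}I\le3T\gamma/T^5<s.$$
So $\ell_i(x_t)$ has the sign of $t$ whenever $s\le|t|\le4s$.

*(c) Some $j\notin I$ has $|\ell_j(x_0)|\le4s$.* For this estimate we may choose the sign of $\omega_j$ so that $c=\theta_j\cdot\theta\ge0$. Then $\ell_j(x_0)$ is normal with mean $\mu=cb-b_j$ and variance $\sigma^2=1-c^2$. Since $1-c\le\sigma^2\le\sigma$,
$$|\theta_j-\theta|\le\sqrt2\,\sigma,\qquad|b_j-b|\le|\mu|+\sigma|b|.$$
It follows that $\gamma\le2T(|\mu|+\sigma)$. By Fact 2, each $j$ contributes probability at most $32Ts/\gamma=32/T^2$, so the event has probability at most $32/T$. If it does not occur, every neuron outside $I$ is affine on the segment $|t|\le4s$.

With probability at least $1/2$, none of these events occurs. There is then an affine function $\alpha$ such that $f(x_t)=\alpha(t)$ on $[-4s,-s]$ and $f(x_t)=\alpha(t)+\lambda_I(x_t)$ on $[s,4s]$. Therefore
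$$\lambda_I(x_0)=(2y_1-y_2)-(2y_{-1}-y_{-2}),\qquad \tau\,\theta\cdot\nabla\lambda_I=(y_2-y_1)-(y_{-1}-y_{-2}).$$
Thus $|\theta\cdot\nabla\lambda_I|\le4M/s$, and $|\lambda_I(G+b\theta)|\le6M$ with probability at least $1/2$. By Fact 3, $|\lambda_I(z'+b\theta)|\le12TM$ for all $z'\in\theta^\perp$ with $|z'|\le T$. To finish, write $z=z'+(b+\ell_I(z))\theta$. $\square$

**Step 4: bounding the terms.** Fix an internal node $D$. Write $r=r_D\le T$ and $\eta=2T\operatorname{diam}D\le2T^{-2}$. On the ball $|z|\le T$, any two functions $\ell_i,\ell_j$ with $i,j\in D$ differ by at most $\eta$. On this ball, $g_D$ therefore vanishes outside the set
$$E_D=\{\ell_D\ge-\eta\}\quad\text{for a root},\qquad E_D=\{|\ell_D|\le\eta\}\quad\text{otherwise}.$$
Discard $D$ if $E_D$ misses the ball. For the remaining nodes $|b_D|\le T+\eta$, where for a root we use $b_D\ge0$. So Lemma 2 applies to every child. Also, $\varphi$ varies by a factor of at most 2 within distance $2T^{-2}$ of $b_D$.

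Put
$$p_D^*=\frac{w(D)\varphi(b_D)}{64\,T^{6r+3}},\qquad\Lambda_D=T^{6r+10}.$$
By Lemma 1, every child $I$ has $p_D^*\le p_I$, and hence $Q(p_I)\le Q(p_D^*)$.

Suppose first that $D$ is not a root. Then
$$\mathbb P(E_D)\le4\eta\varphi(b_D)=512\,T^{6r+4}p_D^*.$$
At points of the ball where $\chi_I\ne\chi_D$, we have $|\ell_I|\le\eta=2Tw(D)$. Lemmas 1 and 2 give $|g_D|\le r(12T+8T^{6r+4})Q(p_D^*)$ on the ball.

Suppose next that $D$ is a root. By Fact 4,
$$\mathbb P(E_D)\le2\varphi(b_D)=128\,T^{6r+7}p_D^*.$$
On the ball $|\ell_I|\le3T$, and Lemma 1 gives $1/\gamma(I)\le T^{6r+4}$. So Lemma 2 gives $|g_D|\le r(12T+12T^{6r+8})Q(p_D^*)$ there.

In both cases,
$$\mathbb P(E_D)\le\Lambda_Dp_D^*,\qquad|g_D(Z)|\le\Lambda_DQ(p_D^*)\mathbf 1_{E_D}\quad\text{on }\Omega. \tag{2}$$

**Step 5: the affine term.** Call a remaining node *common* if $\mathbb P(E_D)>1/(4T)$, and *rare* otherwise. With probability at least $1/2$, three things hold together: $\Omega$ occurs, $|X|\le Q(1/8)$, and no rare $E_D$ occurs. By (1) and (2), we then have
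$$|\lambda_0(Z)|\le M_0:=Q(1/8)+\sum_{D\text{ common}}\Lambda_DQ(p_D^*).$$
Fact 3 gives $|\lambda_0|\le2TM_0$ on the whole ball. Hence, on $\Omega$,
$$|X|\le2T\,Q(1/8)+\sum_{D\text{ common}}4T\Lambda_D\,Q(p_D^*)+\sum_{D\text{ rare}}\Lambda_DQ(p_D^*)\mathbf 1_{E_D}.$$

This has the form required by Proposition 1. For the first term and the common nodes we use the sure event, which is allowed because $2T/8\ge1$ and $4T\Lambda_Dp_D^*>1$. We add empty events so that $\nu=N+1$. Since $\sum_Dr_D\le2N$, we have $S\le C_\xi(N+1)\log T$. Proposition 1 now gives the lower bound. $\blacksquare$

### B.4 Proof of Theorem 3

Denote the noise coordinates by $Z_0,Z_1,\dots$, and let $\kappa\in[1/3,1/2]$ be their density at zero. For both types of noise, the density at $z\in[-1,1]$ lies between $\kappa e^{-z^2/2}$ and $\kappa$.

**Step 1: parameters.** Put $\delta_j=4^{-j}$. Choose an integer $J\ge\max(10,6\xi)$, depending only on $\xi$, so large that for all $j\ge1$,
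$$6j\,e^{-(J-6\xi)j/4}\le16^{-j}\epsilon_j,\qquad e^{-\xi J2^j}\le\epsilon_j,\qquad\text{where }\epsilon_j=\frac{\min(1,\xi)\,\delta_j}{4J}. \tag{3}$$
A real number $H\ge1$ and an integer $j_0\ge1$ will be chosen at the end. Put $R_j=2^jH$ and $h_j=4^{-j}H$. Let $j_1$ be the least $j\ge j_0$ with $JR_j\ge T$. Set $U=JR_{j_0}$ and $U'=2JR_{j_1}$.

Divide $[0,U')$ into *cells*. They have length $h_{j_0}$ on $[0,U)$, and length $h_j$ on $[JR_j,2JR_j)$ for $j_0\le j\le j_1$. Let $h(u)$ be the length of the cell containing $u$. This is a nonincreasing function of $u$. The cell with left endpoint $v$ has target mass $\mu_v=e^{-v}-e^{-v-h(v)}$.

We will construct $X\ge1$ and, for each left endpoint $v>0$, events $F_v^-\subseteq F_v$ with the following properties.

1. The events $F_v$ are disjoint, and $X=1$ outside their union.
2. $\mathbb P(F_v)\le\mu_v$ and $\mathbb P(F_v^-)\ge e^{-2h(v)}\mu_v$.
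3. $X\le e^{\xi(v+h(v))}$ on $F_v$, and $X\ge e^{\xi(v-h(v))}$ on $F_v^-$.

**Step 2: the checks.** Define increments by
$$(a_{3j-2},a_{3j-1},a_{3j})=(2^{j-1}H,\ 2\cdot4^{-j}H,\ 4^{-j}H),\qquad j\ge1.$$
The first $3j$ increments are the numbers $2^iH$ with $-2j\le i<j$. Their subset sums therefore list each multiple of $h_j$ in $[0,R_j)$ exactly once. The partial sums $t_i=a_1+\dots+a_i$ satisfy
$$\sum_{i\le3j}t_i\le3\sum_{l\le j}R_l\le6R_j .$$

For $1\le i\le3j_1$, put $x_i=e^{\xi t_i}Z_i$, and put $x_0=Z_0$. Define
$$\psi_i=\min\big(|x_i-x_{i-1}|,\ e^{a_i}|x_i-e^{\xi a_i}x_{i-1}|\big).$$
The identity
$$\min(|\alpha|,|\alpha'|)=|\alpha|+|\alpha'|-\tfrac12|\alpha+\alpha'|-\tfrac12|\alpha-\alpha'|$$
shows that $\psi_i$ is a linear combination of eight first-layer neurons.

**Step 3: one window.** For $j_0\le j\le j_1$ and an integer $0\le w<J$, the *window* $(j,w)$ is the interval $[u_0,u_0+R_j)$ with $u_0=(J+w)R_j$. The windows tile $[U,U')$. Fix one, and put
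$$k=3j,\qquad\rho=16^{-j}(1+w/J),\qquad V=|x_0-\rho|+\sum_{i=1}^k\psi_i .$$
Define the tolerance $\eta>0$ by
$$\frac{(2\kappa\eta)^{k+1}}{(k+1)!}\exp\Big(-\xi\sum_{i=1}^kt_i\Big)=e^{-u_0}(1-e^{-h_j}). \tag{4}$$
We have $u_0\ge JR_j$, $k+1\le4j$ and $R_j/(k+1)\ge2^j/(3j+1)\ge j/4$. Together with (3), these give
$$\eta\le\tfrac32(k+1)\,e^{-(J-6\xi)R_j/(k+1)}\le16^{-j}\epsilon_j. \tag{5}$$

The event $\{V<\eta\}$ is the union, over $\beta\in\{0,1\}^k$, of the events
$$F_v=\Big\{|x_0-\rho|+\sum_{i=1}^ke^{a_i\beta_i}\,|x_i-e^{\xi a_i\beta_i}x_{i-1}|<\eta\Big\},\qquad v=u_0+\sum_{i=1}^ka_i\beta_i .$$
The values $v$ are exactly the left endpoints of the cells in the window. Define $F_v^-$ in the same way, with $\eta^-=\eta e^{-\delta_j/(k+1)}$ in place of $\eta$.

*Accuracy.* Fix $\beta$, and let $x_i^*=\rho\exp(\xi\sum_{l\le i}a_l\beta_l)\ge\rho$. Then
$$\frac{x_i}{x_i^*}-\frac{x_{i-1}}{x_{i-1}^*}=\frac{x_i-e^{\xi a_i\beta_i}x_{i-1}}{x_i^*}.$$
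Summing these differences and using (5), we obtain on $F_v$
$$|x_i/x_i^*-1|<\eta/\rho\le\epsilon_j\qquad(0\le i\le k). \tag{6}$$

*Disjointness.* By (6), $\log x_k$ is within $2\epsilon_j<\xi h_j/2$ of $\log\rho+\xi(v-u_0)$ on $F_v$. So the events in one window are disjoint. By (5), these events also force $|Z_0-\rho|<16^{-j}/(2J)$. The resulting intervals for $Z_0$ are disjoint for different windows, and all lie in $(0,2\cdot16^{-j_0})$.

*Probability.* The set $F_v$ is the preimage of an $\ell_1$ ball of radius $\eta$ in $\mathbb R^{k+1}$ under an affine map of $(Z_0,\dots,Z_k)$. The map is triangular, with determinant $\exp(v-u_0+\xi\sum_{i\le k}t_i)$. The ball has volume $(2\eta)^{k+1}/(k+1)!$. By (4),
$$\kappa^{k+1}\operatorname{vol}(F_v)=\mu_v,\qquad\kappa^{k+1}\operatorname{vol}(F_v^-)=e^{-\delta_j}\mu_v .$$
On $F_v$, (6) gives $0<Z_i\le2\rho\le4\cdot16^{-j}$ for $i\le k$. Hence $\frac12\sum_{i\le k}Z_i^2\le32j\cdot256^{-j}\le\delta_j$. The joint density there lies between $e^{-\delta_j}\kappa^{k+1}$ and $\kappa^{k+1}$. Since $\delta_j\le h_j$, property 2 follows.

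*Output.* Put $y=\rho^{-1}e^{\xi u_0}(x_k)_+$ and $\Gamma=2e^{\xi(u_0+R_j)}/(\eta-\eta^-)$. Two second-layer neurons compute
$$g_{j,w}=\big(\Gamma(\eta-V)\big)_+-\big(\Gamma(\eta-V)-y\big)_+=\min\big(y,\ \Gamma(\eta-V)_+\big).$$
This vanishes outside $\{V<\eta\}$. On $F_v$, (6) gives $|ye^{-\xi v}-1|\le\epsilon_j$. On $F_v^-$ we have $V<\eta^-$, so $g_{j,w}=y$ by the choice of $\Gamma$. By (3), $e^{-\xi v}\le\epsilon_j$. Therefore
$$1+g_{j,w}\le(1+2\epsilon_j)e^{\xi v}\le e^{\xi(v+h_j)}\ \text{ on }F_v,\qquad 1+g_{j,w}\ge(1-\epsilon_j)e^{\xi v}\ge e^{\xi(v-h_j)}\ \text{ on }F_v^-. \tag{7}$$

**Step 4: the bulk.** Write $h=h_{j_0}$, so that $U/h=J8^{j_0}$. For integers $1\le l<U/h$, define $\tau_l$ by
$$\mathbb P(|Z_0|>\tau_l)=e^{-lh}-e^{-U},$$
and set $\tau_{U/h}=\infty$. Let $B$ be the continuous piecewise linear function of $|Z_0|$ that takes the value $e^{\xi(l-1)h}$ at each finite $\tau_l$. It is affine between consecutive knots, and constant before the first and after the last. It uses at most $2J8^{j_0}$ first-layer neurons. Since $B\ge1$, one second-layer neuron passes it on.

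For $v=lh$, put $F_v=F_v^-=\{\tau_l<|Z_0|\le\tau_{l+1}\}$. This event has probability $\mu_v$, and on it $e^{\xi(v-h)}\le B\le e^{\xi v}$. Moreover,
$$\mathbb P(|Z_0|\le\tau_1)\ge1-e^{-\delta_{j_0}}\ge\delta_{j_0}/2\ge2\cdot16^{-j_0}\ge\mathbb P(|Z_0|\le2\cdot16^{-j_0}).$$
So $\tau_1\ge2\cdot16^{-j_0}$. The bulk events are therefore disjoint from the window events, and $B=1$ on the latter. Together with (7), this shows that
$$X=B+\sum_{j,w}g_{j,w}$$
has properties 1–3.

**Step 5: quantiles.** We claim that
$$|q(u)-\xi u|\le24\,\xi\,h(u)\qquad(0<u\le T). \tag{8}$$

Let $v>0$ be a cell endpoint. By properties 1–3, $\mathbb P(X>e^{\xi v})\le\sum_{v'\ge v}\mu_{v'}\le e^{-v}$. Hence $q(v)\le\xi v$, and by monotonicity $q(u)\le\xi(u+h(u))$.

For the other direction, write $\bar h=h(u)$. If $u\le24\bar h$, it is enough to note that $q(u)\ge0$. Otherwise let $v$ be the left endpoint of the cell containing $u-16\bar h$. If $u\in[JR_j,2JR_j)$ with $j>j_0$, then $u-16\bar h\ge JR_{j-1}$. So in all cases $h(v)\le4\bar h$, and
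$$0<u-20\bar h\le v\le u-16\bar h.$$
Also $e^{T-U'}\le e^{-JR_{j_1}}\le\delta_{j_1}\le\min(\bar h,1/4)$, so $1-e^{T-U'}\ge e^{-2\bar h}$. Summing over the cells from $v$ onward gives
$$\mathbb P\big(X\ge e^{\xi(v-h(v))}\big)\ge e^{-2h(v)}\big(e^{-v}-e^{-U'}\big)\ge e^{-v-10\bar h}>e^{-u}.$$
Thus $q(u)\ge\xi(v-h(v))\ge\xi(u-24\bar h)$, which proves (8).

Integrating (8),
$$\operatorname{Area}(X)\le24\xi\Big(JR_{j_0}h_{j_0}+\sum_{j\ge j_0}JR_jh_j\Big)=72\,\xi JH^22^{-j_0}.$$
The right side also bounds the pointwise error in (8).

**Step 6: size.** All windows share the functions $\psi_i$. The first layer has at most $25j_1+2Jj_1+2J8^{j_0}$ neurons, and the second has at most $2Jj_1+1$. The noise dimension is $3j_1+1$, and $j_1\le j_0+\log_2(2+T/H)$.

If $A\ge36\xi J$, take $j_0=1$ and $H^2=A/(36\xi J)$. Otherwise take $H=1$, and let $j_0$ be the least integer with $2^{j_0}\ge72\xi J/A$, so that $8^{j_0}\le C_\xi A^{-3}$. In both cases the area is at most $A$, and the size and noise dimension satisfy the stated bound. $\blacksquare$

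To verify Remark 1, fix $\xi$ and $A$. Then $U'=O(T)$, and the bulk weights do not depend on $n$. Equation (4) gives $\eta\ge e^{-u_0}\delta_j/2$, and we have $\eta-\eta^-\ge\eta\delta_j/(2k+2)$. Hence $\Gamma$ and all other weights are $e^{O(T)}=n^{O(1)}$.

### B.5 Proof of Corollary 1

The upper bound for $L\ge2$ is Theorem 3. For the lower bound, Theorem 1 gives
$$2^N\ge\frac{\xi T^2}{4(A+C_\xi T\log T)}.$$
If $A\ge T\log T$, then $N\ge\log_2(T^2/A)-C_\xi$. This is at least $\frac12\log(T^2/A)$ when $A/T^2$ is below a small constant. If $1\le A<T\log T$, then $N\ge\log_2(T/\log T)-C_\xi\ge\frac14\log(T^2/A)$ for large $n$. The statements about $N_1$ follow by rearranging the two sides of Theorem 2. $\blacksquare$

### B.6 Proof of Corollary 2

Theorem 1 gives $(e+eN/m)^{mL}\ge c_\xi T/\log T\ge\sqrt T$ for large $n$. Put $x=m/\log T$. Taking logarithms yields
$$xL\log(e+eK/x)\ge\tfrac12 .$$
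The left side tends to zero as $x\to0$, so $x$ is bounded below in terms of $L$ and $K$. $\blacksquare$
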